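# Flexible Commitments in Supply Networks: Linear Decision Rules Are Tight Within a Polylogarithmic Factor in the Uncertainty Level

Claude

*Autonomous unpublished manuscript*

We study the affinely adjustable robust counterpart (AARC) of min-max multiperiod flow problems. The network carries a single commodity, has $n$ nodes, and operates over $T$ periods. Its topology, lead times, flow bounds, and convex piecewise linear arc costs are arbitrary. Information may be delayed but is not discarded. We prove that if some policy guarantees a given cost over a box of demands, then the AARC guarantees the same cost over the concentric box that is smaller by a factor $O(\log n\log T)$. A polylogarithmic factor also suffices when demands are correlated through common factors with nonnegative loadings. For a single location with box demand and no cumulative order bounds, the factor is 9 for any number of suppliers and any lead times. For general networks with box demand, a factor of order $\sqrt{\log n}$ is unavoidable. If information is discarded, or if loadings have mixed signs, the factor can be of order $\sqrt n$.

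*Key words:* robust optimization; linear decision rules; flexible commitment contracts; supply networks; lead times; min-max criterion

## 1. Introduction

Many multiperiod problems of operations management (OM) ask how goods should move through a network while demand is gradually revealed. Examples are distribution systems, transshipment, sourcing from several suppliers, and supply contracts with cumulative quotas. Dynamic programming needs a state variable for every stock and every outstanding order, and so it solves only small instances.

Ben-Tal et al. (2005) proposed to treat such problems by the AARC method. Decisions are restricted to linear decision rules (LDRs), that is, to affine functions of the observed demands, and the best rules are found by one linear program (LP). On their retailer-supplier flexible commitment (RSFC) problem, the AARC matched the true min-max optimum in 296 of 300 random data sets. They recommended the method for longer chains, several products, and transshipment, and they noted that it comes with no guarantee. Later work proved exactness for one stock without lead times or cumulative bounds. It also showed that for general LPs the loss can grow polynomially with the size of the problem.

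The purpose of this paper is to show that in supply networks the loss is at most polylogarithmic. We measure the loss by the uncertainty level, as is customary for tractable approximations in robust optimization (Ben-Tal and Nemirovski 2002). Let $\mathrm{Opt}(\rho)$ be the min-max cost over all policies when the demand box is scaled by $\rho$ about its center, and let $\mathrm{AARC}(\rho)$ be the value of the LP. We prove that

$$\mathrm{AARC}(\rho/K)\le \mathrm{Opt}(\rho)\le \mathrm{AARC}(\rho),\qquad K=O(\log n\log T).\tag{1}$$

The factor $K$ does not depend on the costs, the capacities, or the widths of the demand intervals. Hard constraints, including the nonnegativity of orders, are met exactly. Thus one LP finds, within the factor $K$, the largest uncertainty level that *any* policy can withstand on a given budget.

The proof has two steps. We first show that all convex costs and bounds can be replaced by arc lengths. An LDR then pays a shortest-path distance for each demand, whereas a general policy may hope that its responses to different demands cancel. We next construct a random demand pattern against which no policy achieves much cancellation.

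The result has limitations. Inequality (1) compares two uncertainty levels, and it does not bound the ratio of the two costs at the same level. Flow must be conserved, which excludes yields and general bills of materials. The constants for general networks are large, and our upper and lower bounds do not match.

In §2 we review the literature and formulate the model. In §3 we present the AARC and state the main theorem. In §4 we prove the theorem and give lower bounds. Extensions are discussed in §5, and §6 is a summary. One construction is deferred to the appendix.

## 2. The Supply Network Problem

### 2.1. Literature Review

The AARC is due to Ben-Tal et al. (2004). Bertsimas et al. (2010) proved that it is exact for a scalar system with interval disturbances, interval control bounds, linear control costs, and convex state costs. They also showed that exactness can fail under cumulative bounds. Iancu et al. (2013) extended exactness to convex ordering costs. Lu and Sturt (2022) proved that optimal LDRs are sparse in a class of production-inventory problems.

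For two-stage problems with $m$ constraints and general uncertainty sets, Bertsimas and Goyal (2012) showed that affine policies can lose a factor close to $\sqrt m$ in cost. They proved an $O(\sqrt m)$ bound under sign conditions. El Housni and Goyal (2021) obtained a sublogarithmic bound for two-stage covering problems with budgeted uncertainty. That bound needs a nonnegative recourse matrix, which balance equations do not have. Thomä et al. (2022) gave bounds for piecewise affine policies in multistage problems.

Affine rules have been applied to network design (Ordóñez and Zhao 2007, Poss and Raack 2013) and to multiechelon inventories (Ben-Tal et al. 2009). Simchi-Levi et al. (2019) proved their optimality for a class of two-stage problems on trees. We know of no earlier polylogarithmic guarantee for the AARC in general multiperiod networks.

Our proofs borrow tools from the theory of finite metrics. The passage from arc loads to arc lengths is a standard duality, used for oblivious routing by Räcke (2008). Exponential thresholds and the contraction of short arcs come from Bartal (1996), and Chechik and Zhang (2020) use random decompositions in graphs that lose edges over time. Attaching random signs to clusters comes from Rao (1999). The dyadic splitting of time is the classical device of Rademacher and Menshov. Our contributions are the reduction of convex costs to lengths and the use of these tools to bound every nonanticipative policy from below.

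### 2.2. Model Formulation

The network has a set $V$ of $n$ nodes, an additional root $r$ that represents the outside world, and a finite set $A$ of arcs. Typically a node is a location in a given period. Flows $x_e$ may have either sign, and $(Bx)_v$ denotes inflow minus outflow at $v\in V$. The net demand is

$$d(\xi)=\bar d+\rho\sum_{j=1}^J\xi_jb^j,\qquad \xi\in\mathcal U=[-1,1]^J,\qquad b^j\in\mathbb R^V_+ .\tag{2}$$

We speak of *box demand* when each $b^j$ has a single nonzero entry. The general case of (2) is called *factor demand*. It includes common market shocks and autoregressive demand with nonnegative coefficients.

Factor $\xi_j$ is revealed at time $\sigma_j\in\{1,\dots,T\}$. Arc $e$ has an information date $\tau_e\in\{0,\dots,T\}$. A map $\xi\mapsto x(\xi)$ is *nonanticipative* if each $x_e$ depends only on the factors with $\sigma_j\le\tau_e$. A lead time or a reporting delay is modeled by an early date.

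The cost $f_e$ of arc $e$ is convex and piecewise linear on a closed interval, possibly unbounded, and equals $+\infty$ outside that interval. The model is

**Min-Max Network Problem**

$$\mathrm{Opt}(\rho)=\inf_{x(\cdot)}\Big\{\sup_{\xi\in\mathcal U}\sum_{e}f_e(x_e(\xi)):\ x \text{ nonanticipative},\ Bx(\xi)=d(\xi)\ \ \forall\,\xi\in\mathcal U\Big\}.\tag{3}$$

We assume throughout that the nominal value $C_0=\min\{\sum_ef_e(x_e):Bx=\bar d\}$ is finite.

### 2.3. The RSFC Problem and Related Models

Fix the commitments $w_t$ in the RSFC problem, and suppose that demand is reported with a delay of $k\ge0$ periods. Take supplier nodes $s_t$ and retailer nodes $v_t$ for $t=1,\dots,T$, and set $s_{T+1}=v_{T+1}=r$. The demand at $v_t$ is revealed at time $t$. There are three kinds of arcs:

- $s_t\to v_t$ carries the order $q_t$, with its bounds, its purchase cost, and the penalties on $q_t-w_t$;
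- $s_{t+1}\to s_t$ carries $q_1+\dots+q_t$, with the cumulative bounds;
- $v_t\to v_{t+1}$ carries the net inventory, with its holding, shortage, and salvage terms.

The first two kinds have date $\max\{0,t-1-k\}$ and the third has date $t$. The initial stock is absorbed in $\bar d$. This is an instance of (3) with $n=2T$. Further echelons and lateral transshipments (Robinson 1990) add nodes and arcs. A joint bound on the orders of several products is obtained by passing these orders through a common arc.

We call an instance a *single-location problem* if it has the following form. The nodes are $1,\dots,T$, and node $t$ has its own factor, revealed at time $t$. Inventory arc $t\to t+1$ has date $t$, where $T+1$ stands for $r$. Every other arc is a supply arc $r\to i$ with date at most $i$. This class allows any number of suppliers with arbitrary lead times and per-order bounds, as well as emergency purchases. It does not allow cumulative bounds.

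## 3. Robust Optimization Formulation of the Network Problem

### 3.1. The AARC Model

As in Ben-Tal et al. (2005), both the flows and the upper bounds on their costs are LDRs:[^1]

$$x_e(\xi)=x_e^0+\sum_{j:\,\sigma_j\le\tau_e}x_e^j\xi_j,\qquad y_e(\xi)=y_e^0+\sum_{j:\,\sigma_j\le\tau_e}y_e^j\xi_j .$$

**AARC**

$$\mathrm{AARC}(\rho)=\min\Big\{C:\ \sum_ey_e(\xi)\le C,\ \ f_e(x_e(\xi))\le y_e(\xi)\ \ \forall\,e,\ \ Bx(\xi)=d(\xi)\ \ \ \forall\,\xi\in\mathcal U\Big\}.\tag{4}$$

An inequality $a_0+\sum_ja_j\xi_j\le0$ holds on $\mathcal U$ exactly when $a_0+\sum_j|a_j|\le 0$. Hence (4) is an LP of polynomial size, and $\rho$ appears only in its right-hand side.

[^1]: We let the bound on the inventory cost of period $t$ depend on the demand of period $t$. This agrees with the dynamic program of Ben-Tal et al. (2005) and with the AARC as written by Bertsimas et al. (2010).

### 3.2. Tightness of the AARC Model

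**Theorem 1.** *For every instance of the model of §2.2 and every $\rho\ge0$,*

$$\mathrm{AARC}(\rho/K)\le\mathrm{Opt}(\rho)\le\mathrm{AARC}(\rho),$$

*where one can take*

(a) $K=1+80\ln(17T)\log_2(8n)$ *for box demand;*

(b) $K=1+114\ln(17T)\log_2(8n)\,(\log_2 2T)^{3/2}$ *for factor demand;*

(c) $K=9$ *for single-location problems.*

The right-hand inequality is immediate, and the left-hand one is proved in §4. The theorem has two direct consequences.

First, fix a budget $C\ge C_0$ and let $\rho^*=\sup\{\rho:\mathrm{Opt}(\rho)\le C\}$. Maximizing $\rho$ subject to the constraints of (4) is an LP, and its value lies between $\rho^*/K$ and $\rho^*$.

Second, the theorem remains true when here-and-now variables such as the commitments are optimized as well, provided the joint nominal problem has a finite value. It suffices to fix the commitments of any feasible policy and apply the theorem. In particular, the full RSFC problem with box demand, cumulative bounds, and any reporting delay has $K=O(\log^2T)$. Without cumulative bounds it has $K=9$.

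## 4. Analysis of the AARC Model

### 4.1. Preliminaries

A *potential* is a function $\varphi$ on $V\cup\{r\}$ with $\varphi(r)=0$. For an arc $e$ from $u$ to $v$, write $\nabla_e\varphi=\varphi(v)-\varphi(u)$. Then

$$\langle\varphi,Bx\rangle=\sum_ex_e\nabla_e\varphi .\tag{5}$$

Let $G_t$ be the undirected graph formed by the arcs with $\tau_e\ge t$. These are the arcs that can react to news of time $t$, and $G_1\supseteq\dots\supseteq G_T$. Given lengths $\ell\in\mathbb R^A_+$, let $D_t(v)$ be the distance from $v$ to $r$ in $G_t$.

A *response* is a nonanticipative map $z:\{-1,1\}^J\to\mathbb R^A$ with $Bz(\xi)=\sum_j\xi_jb^j$.

If a response exists and $b^j_v>0$, then $v$ is connected to $r$ in $G_{\sigma_j}$. Suppose otherwise, and consider the component of $v$. Flipping $\xi_j$ changes its total demand, because $b^j\ge0$. But no arc between this component and the rest of the network can react to $\xi_j$, which is a contradiction.

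We call $\kappa>0$ *admissible* if, for every response $z$ and every $\ell\ge0$,

$$\sum_j\sum_{v:\,b^j_v>0}b^j_v\,D_{\sigma_j}(v)\ \le\ \kappa\max_{\xi\in\{-1,1\}^J}\sum_e\ell_e|z_e(\xi)| .\tag{6}$$

The left-hand side is the cost of routing each factor separately along shortest paths. Condition (6) involves neither the costs $f_e$ nor the flow bounds.

### 4.2. Comparing the AARC Solution to the Min-Max Solution

**Proposition 1.** *If $\kappa$ is admissible, then $\mathrm{AARC}(\rho/(2\kappa+1))\le\mathrm{Opt}(\rho)$.*

**Proof.** For $\rho=0$ both sides equal $C_0$. Otherwise we rescale the $b^j$ so that $\rho=1$, which does not affect admissibility. Let $x(\cdot)$ be a policy with finite worst-case cost $C$. We construct a solution of (4) with cost at most $C$ at level $1/K$, where $K=2\kappa+1$.

*Step 1: Routing.* The map $z(\xi)=\tfrac12(x(\xi)-x(-\xi))$ is a response. We claim that there are a probability distribution $\mu$ on $\{-1,1\}^J$ and flows $g^1,\dots,g^J$ such that

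$$Bg^j=b^j,\qquad g^j_e=0\ \text{ if }\tau_e<\sigma_j,\qquad \sum_j|g_e^j|\le\kappa\,\mathbb E_\mu|z_e(\xi)|\quad\forall\,e.\tag{7}$$

Let $P_1$ be the set of $u\in\mathbb R^A$ such that $u\ge\sum_j|g^j|$, coordinatewise, for some flows that meet the first two conditions. It is a polyhedron, and it is nonempty by §4.1. Let $P_2$ be the convex hull of the vectors $\kappa|z(\xi)|$. The claim says that $P_1$ and $P_2$ meet.

If they do not, some $\ell$ satisfies $\inf_{P_1}\langle\ell,u\rangle>\max_{P_2}\langle\ell,u\rangle$. Because $P_1$ is closed under increasing a coordinate, $\ell\ge0$. Routing along shortest paths shows that the infimum is at most the left-hand side of (6). This contradicts (6) and proves the claim.

*Step 2: Reduced costs.* By LP duality, the nominal problem has a solution $x^\circ$ and a potential $\pi$ such that the convex functions

$$\tilde f_e(s)=f_e(s)-f_e(x_e^\circ)-(s-x_e^\circ)\nabla_e\pi$$

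are nonnegative. They vanish at $x_e^\circ$. By (5),

$$C\ge\sum_ef_e(x_e(\xi))=C_0+\sum_j\xi_j\langle\pi,b^j\rangle+\sum_e\tilde f_e(x_e(\xi)).$$

Put $\gamma_e=\mathbb E_\mu[\tilde f_e(x_e(\xi))+\tilde f_e(x_e(-\xi))]$. We use the last inequality twice. First we choose each $\xi_j$ to be the sign of $\langle\pi,b^j\rangle$. Then we add the inequalities for $\xi$ and $-\xi$ and average over $\mu$. This gives

$$\sum_j|\langle\pi,b^j\rangle|\le C-C_0,\qquad\sum_e\gamma_e\le2(C-C_0).\tag{8}$$

*Step 3: The decision rule.* Let $c=\tfrac12\mathbb E_\mu[x(\xi)+x(-\xi)]$, so that $Bc=\bar d$. The interval

$$I_e=\big[\,c_e-\mathbb E_\mu|z_e|,\ c_e+\mathbb E_\mu|z_e|\,\big]$$

has endpoints $\mathbb E_\mu\min\{x_e(\xi),x_e(-\xi)\}$ and $\mathbb E_\mu\max\{x_e(\xi),x_e(-\xi)\}$. By Jensen's inequality and $\tilde f_e\ge0$, we have $\tilde f_e\le\gamma_e$ at both endpoints, and hence on all of $I_e$. With $\lambda=\kappa/K$, define

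$$\hat x(\xi)=(1-\lambda)x^\circ+\lambda\Big(c+\frac1\kappa\sum_j\xi_jg^j\Big),\qquad \hat y_e(\xi)=f_e(x_e^\circ)+(\hat x_e(\xi)-x_e^\circ)\nabla_e\pi+\lambda\gamma_e .$$

By (7), these are nonanticipative LDRs and $B\hat x(\xi)=\bar d+K^{-1}\sum_j\xi_jb^j$. Also by (7), $c_e+\kappa^{-1}\sum_j\xi_jg^j_e\in I_e$ for all $\xi\in\mathcal U$. Convexity gives $\tilde f_e(\hat x_e(\xi))\le\lambda\gamma_e$, that is, $f_e(\hat x_e(\xi))\le\hat y_e(\xi)$. In particular, all flow bounds hold. Finally, (5) and (8) yield

$$\sum_e\hat y_e(\xi)=C_0+\frac1K\sum_j\xi_j\langle\pi,b^j\rangle+\lambda\sum_e\gamma_e\le C_0+\frac{1+2\kappa}{K}(C-C_0)=C.\qquad\square$$

### 4.3. Demand Patterns That Prevent Cancellation

To verify (6), we need demands against which every response is expensive. Setting all demands high does not work, because a policy can anticipate that pattern with arcs that are decided early. Independent signs do not work either, because their effects largely cancel on shared arcs. We therefore toss one coin per period and let each demand copy a carefully chosen coin of the present or the past. The choice is guided by potentials.

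**Lemma 1.** *Suppose that for every $\ell\ge0$ there are bounded nonnegative random potentials $\psi_1,\dots,\psi_T$ such that*

(i) $\sum_{t\le\tau_e}|\nabla_e\psi_t|\le\ell_e$ *for every arc and every realization;*

(ii) $\mathbb E\max_{t\le\sigma_j}\psi_t(v)\ge D_{\sigma_j}(v)/\kappa$ *whenever $b_v^j>0$ and $D_{\sigma_j}(v)<\infty$.*

*Then $\kappa$ is admissible for box demand, and $\sqrt2\,(\log_22T)^{3/2}\kappa$ is admissible for factor demand.*

**Proof.** Fix $\ell$ and a response $z$, and let $Z=\max_\xi\sum_e\ell_e|z_e(\xi)|$.

Consider any finite family of potentials $\Psi_a$ with dates $t_a$. Let $\varepsilon_a$ be independent fair signs and let $\varphi=\sum_a\varepsilon_a\Psi_a$. Suppose that each $\xi_j\in\{-1,1\}$ is a function of the signs with $t_a\le\sigma_j$. Then $z_e(\xi)$ is independent of the signs with $t_a>\tau_e$. By (5),

$$\sum_j\mathbb E_\varepsilon\big[\xi_j\langle\varphi,b^j\rangle\big]=\sum_e\mathbb E_\varepsilon\big[z_e(\xi)\nabla_e\varphi\big]\le\mathbb E_\varepsilon\sum_e|z_e(\xi)|\sum_{a:\,t_a\le\tau_e}|\nabla_e\Psi_a| .\tag{9}$$

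We apply (9) for each fixed realization of $\psi$.

*Box demand.* Use the potentials $\psi_t$ with dates $t$. Let $v_j$ be the node of factor $j$. Choose $t(j)$ to maximize $\psi_t(v_j)$ over $t\le\sigma_j$, and set $\xi_j=\varepsilon_{t(j)}$. By (9) and (i),

$$\sum_jb^j_{v_j}\max_{t\le\sigma_j}\psi_t(v_j)\le Z .$$

Taking expectations and using (ii) gives (6).

*Factor demand.* Consider the dyadic intervals $I=\{k2^i+1,\dots,(k+1)2^i\}$ contained in $\{1,\dots,T\}$, and let $h=\log_22T$. Each period lies in at most $h$ of them. Each set $\{1,\dots,\sigma_j\}$ has a partition $\mathcal P_j$ into at most $h$ of them.

Use the potentials $\Psi_I=\sum_{t\in I}\psi_t$ with dates $\max I$. By (i), the right-hand side of (9) is at most $hZ$. Let $\xi_j$ be the sign of $S_j=\sum_{I\in\mathcal P_j}\varepsilon_I\langle\Psi_I,b^j\rangle$, with $\xi_j=1$ if $S_j=0$. The $j$th term on the left of (9) is then $\mathbb E_\varepsilon|S_j|$.

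Khintchine's inequality states that $\mathbb E|\sum_i\varepsilon_ia_i|\ge(\tfrac12\sum_ia_i^2)^{1/2}$ for real $a_i$ (Szarek 1976). Together with the Cauchy-Schwarz inequality, it gives

$$\mathbb E_\varepsilon|S_j|\ge\frac1{\sqrt{2h}}\sum_{I\in\mathcal P_j}\langle\Psi_I,b^j\rangle=\frac1{\sqrt{2h}}\sum_vb_v^j\sum_{t\le\sigma_j}\psi_t(v).$$

Because $b^j\ge0$ and $\psi_t\ge0$, taking expectations and using (ii) gives (6) with the constant $h\sqrt{2h}\,\kappa$. □

**Remark.** Take $\psi_t=\min\{D_t,M\}/T$ with $M$ large, and put $\xi_j=\varepsilon_{\sigma_j}$ in (9). This shows that $T$ is admissible for factor demand. Hence $K=2T+1$ is valid for networks of any size, and it is the better bound when the horizon is short.

In the remark, one arc may be charged in all $T$ periods. The next lemma, proved in the appendix, avoids this by assigning each node to at most one period on each distance scale.

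**Lemma 2.** *In every network, the hypothesis of Lemma 1 holds with $\kappa=40\ln(17T)\log_2(8n)$.*

Parts (a) and (b) of Theorem 1 follow from Proposition 1 and Lemmas 1 and 2. For (b), note that $40\sqrt2<57$ and that any number above an admissible one is admissible.

### 4.4. Effects of Lead Times at a Single Location

**Lemma 3.** *In a single-location problem, the hypothesis of Lemma 1 holds with $\kappa=4$.*

**Proof.** Place the nodes on the real line at points $p_1\le\dots\le p_{T+1}$, where $p_{i+1}-p_i$ is the length of inventory arc $i\to i+1$. Let $F_t$ be the minimum of $p_{T+1}$ and of $p_i+\ell_e$ over the supply arcs $e:r\to i$ with $\tau_e\ge t$. Such arcs have $i\ge t$. Hence $D_t(t)=F_t-p_t$, and $F_t$ is nondecreasing in $t$.

Let $Q_t=[(p_t+F_t)/2,\,F_t]$. Select period 1. Then select each later period $t$ for which $(p_t+F_t)/2\ge F_s$, where $s$ is the last period selected before $t$. The selected intervals have disjoint interiors. For selected $t$, let $\psi_t(i)$ be the length of $Q_t\cap[p_i,\infty)$. For other $t$, let $\psi_t=0$. These functions vanish at the root because $F_t\le p_{T+1}$.

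We check (i). On inventory arc $i\to i+1$, the terms $|\nabla_e\psi_t|$ are lengths of nonoverlapping parts of $[p_i,p_{i+1}]$. On a supply arc $e:r\to i$, we have $F_t\le p_i+\ell_e$ for $t\le\tau_e$. So the corresponding terms are lengths of nonoverlapping parts of $[p_i,p_i+\ell_e]$.

We check (ii). If $t$ is selected, then $\psi_t(t)=D_t(t)/2$. Otherwise the last selected period $s<t$ satisfies $F_s-p_t>D_t(t)/2$. Because $p_s\le p_t$, the interval $Q_s$ contains $[(p_t+F_s)/2,F_s]$. Therefore $\psi_s(t)\ge(F_s-p_t)/2\ge D_t(t)/4$. □

Together with Lemma 1 and Proposition 1, this proves part (c) and completes the proof of Theorem 1.

### 4.5. Lower Bounds

No constant factor is valid for all networks. Our examples rely on the conservatism of affine bounds on sums of maxima, which Gorissen and den Hertog (2013) discuss. Suppose that all costs are nonnegative and that the arcs in a set $A'$ have cost $|x_e|$. For these arcs,

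$$y_e(0)=\tfrac12(y_e(\xi)+y_e(-\xi))\ge\tfrac12|x_e(\xi)-x_e(-\xi)|\qquad\forall\,\xi\in\mathcal U.$$

Hence every solution of (4) satisfies

$$C\ge\sum_{e\in A'}\sum_j|x_e^j| .\tag{10}$$

**Proposition 2.** (a) *For every $T$ there is an instance with box demand and $n=2^T+1$ in which $\mathrm{AARC}(1/K)\le\mathrm{Opt}(1)$ requires $K\ge\sqrt{\log_2(n-1)}$.*

(b) *For every $T$ there is an instance with factor demand and $n=T$ in which it requires $K\ge\pi^{-1}\ln(2n/\mathrm e)$.*

**Proof.** (a) Stores $0,1,\dots,N=2^T$ lie on a line, each with nominal demand $T$. The transshipment arcs $i-1\to i$ have cost $|x|$ and date $T$. Every store has a free supply arc with nonnegative flow. For $1\le k\le T$, an odd multiple $v$ of $2^{k-1}$ has *level* $k$. Its demand deviation $\rho\xi_v$ is revealed at time $k$, and its supply arc has date $k-1$. Stores $0$ and $N$ have known demand, and their supply arcs have date $T$.

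For $v$ of level $k$, let $g^v$ be the flow that sends half a unit to $v$ from each of the stores $v\pm2^{k-1}$. The supply arcs of these two stores can react to $\xi_v$. Hence the transshipments $\sum_v\xi_vg^v$ define a nonanticipative policy for $\rho=1$. Each store serves at most $2T$ others, so all supplies stay nonnegative. The vectors $g^v$ are orthogonal Haar functions, and their squared norms add up to $TN/4$. By the Cauchy-Schwarz inequality, $\mathrm{Opt}(1)\le N\sqrt T/2$.

In an LDR, the coefficient of $\xi_v$ must bring $\rho$ units to $v$ from stores that are multiples of $2^k$. These are at least $2^{k-1}$ arcs away. There are $N/2^k$ stores of level $k$, so (10) gives $\mathrm{AARC}(\rho)\ge\rho NT/2$. Thus $K\ge\sqrt T$.

(b) We use the triangular truncation of the Hilbert matrix (see Kwapień and Pełczyński 1970). Let $M_{it}=1/(t-i+\tfrac12)$ for $1\le i,t\le T$. The numbers $1/(k+\tfrac12)$ are the Fourier coefficients of $\mathrm i\pi \mathrm e^{-\mathrm is/2}$ on $[0,2\pi]$, so $M$ has spectral norm at most $\pi$.

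Node $i$ is joined to the root by a free, unrestricted order arc with date $i-1$, and by an adjustment arc with cost $|x|$ and date $T$. Factor $t$ is revealed at time $t$. Its loadings are $b_i^t=M_{it}>0$ for $i\le t$, and zero otherwise.

For $\rho=1$, ordering $\bar d_i-\sum_{t<i}M_{it}\xi_t$ leaves the adjustment $(M\xi)_i$. Hence $\mathrm{Opt}(1)\le\pi T$. On the other hand, (10) gives

$$\mathrm{AARC}(\rho)\ge\rho\sum_{i\le t}M_{it}\ge\rho\sum_{k=1}^T\ln(2k+1)\ge\rho T\ln(2T/\mathrm e).\qquad\square$$

### 4.6. Effects of Discarded Information and of Mixed Signs

Ben-Tal et al. (2005, §4.7) tested two kinds of information gaps, namely delayed data and discarded old data. Theorem 1 covers the first kind. It does not extend to the second, and the sign condition in (2) cannot be dropped either.

**Proposition 3.** *A factor $K$ of order $\sqrt n$ can be necessary* (a) *if the loadings may have mixed signs, or* (b) *if demand is a box but some arcs see only the latest demand. In* (b)*, the same restriction is imposed on general policies and on LDRs.*

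**Proof.** Let $W$ be a Hadamard matrix of order $N$, so that $\|W\xi\|_1\le N^{3/2}$ on $[-1,1]^N$. Take $\bar d=0$.

For (a), let node $i$ have demand $\rho(W\xi)_i$, served by a single fully informed arc with cost $|x|$.

For (b), take $N$ node-disjoint, fully informed arcs with cost $|x|$. Add $N$ nodes with demands $\rho\xi_j$, where $\sigma_j=j$. For each $j$, add free, unrestricted arcs that see only $\xi_j$. Let them link the root, the $N$ costly arcs, and demand node $j$ into one path, which crosses costly arc $i$ in the direction $W_{ij}$. Here $n=3N$.

In both cases there is a policy whose costly arcs carry $\rho W\xi$, so $\mathrm{Opt}(1)\le N^{3/2}$. In an LDR, the coefficient of $\xi_j$ on costly arc $i$ must equal $\rho W_{ij}$. By (10), $\mathrm{AARC}(\rho)\ge\rho N^2$. Hence $K\ge\sqrt N$. □

## 5. Extensions and Future Research

First, the theorem also holds for a mean cost criterion. In (3), replace the worst-case cost by the largest expected cost over all distributions on $\mathcal U$ with mean zero. In (4), minimize $\sum_ey_e(0)$ instead of $C$. This is the ellipsoidal objective of Ben-Tal et al. (2005) with safety parameter zero. The second inequality in (8) still holds, because the equal mixture of $\xi$ and $-\xi$ has mean zero. The first is no longer needed, because the objective is evaluated at $\xi=0$. Theorem 1 follows with the same factors.

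Second, the exact order of $K$ is open. For box demand it lies between $\sqrt{\log n}$ and $\log n\log T$. Lemma 3 raises the question of whether, in networks that evolve in real time, there is a polylogarithmic bound in the number of physical locations alone.

Third, it would be useful to cover arcs with gains, which model deterministic yields. The same is true of factors that shift demand from one node to another, which arise in fleet repositioning. Proposition 3(a) rules out arbitrary mixed signs, but it does not rule out this sparse case.

## 6. Summary

We have given a guarantee for the AARC method in single-commodity supply networks with convex piecewise linear arc costs, hard bounds, and delayed information. For box demand and for nonnegative factor demand, a cost that some policy can guarantee is also guaranteed by the AARC once the uncertainty level is reduced by a polylogarithmic factor. For a single location with box demand and no cumulative bounds, the factor is 9. Some growth with the size of the network is unavoidable, and the growth can be polynomial when information is discarded or loadings have mixed signs.

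## Appendix

Let $H=\ln(17T)$, so that $H>2$. We first give a random rule that assigns a sequence of numbers to at most one period. The rule looks only at the past, and it is stable under small changes of the sequence.

**Lemma 4.** *There are random functions $u_1,\dots,u_T:[0,H]^T\to[0,\tfrac12]$ with the following properties. In every realization,*

(a) $u_t(0)=0$ *and* $|u_t(a)-u_t(a')|\le\max_{s\le t}|a_s-a'_s|$;

(b) *for each $a$, at most one of $u_1(a),\dots,u_T(a)$ is nonzero.*

*Moreover,*

(c) *for each fixed $a$ with $a_t=H$, we have $\mathbb E\max_{s\le t}u_s(a)\ge\tfrac18$.*

**Proof of Lemma 4.** Let $X_1,\dots,X_T$ be independent exponential variables with mean one, and set $\theta_t=H-\tfrac12-X_t$. If some $\theta_t$ is negative, let all $u_t$ be zero. This event has probability at most $T\mathrm e^{1/2-H}=\mathrm e^{1/2}/17<0.1$. Otherwise let

$$u_t(a)=\Big[\min\big\{\tfrac12,\ a_t-\theta_t,\ \theta_1-a_1,\ \dots,\ \theta_{t-1}-a_{t-1}\big\}\Big]^+ .$$

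Property (a) follows from the formula and from $\theta_t\ge0$. If $u_t(a)>0$, then $\theta_t-a_t<0$, so $u_{t'}(a)=0$ for all $t'>t$. This proves (b).

For (c), let $S$ be the first index $s$ with $\theta_s<a_s+\tfrac12$. Because $a_t=H$, we have $S\le t$. By independence, for each possible value $s$ of $S$,

$$\Pr\{\theta_s\le a_s-\tfrac12\mid S=s\}=\frac{\Pr\{X_s\ge H-a_s\}}{\Pr\{X_s>H-a_s-1\}}\ge \mathrm e^{-1}.$$

Hence, with probability at least $\mathrm e^{-1}-0.1>\tfrac14$, no threshold is negative and $a_S-\theta_S\ge\tfrac12$. By the definition of $S$, we also have $\theta_s-a_s\ge\tfrac12$ for all $s<S$. On this event $u_S(a)=\tfrac12$, and (c) follows. □

**Proof of Lemma 2.** Fix $\ell\ge0$. Each distance with $0<D_t(v)<\infty$ determines a unique number $\Delta=2^k$, $k\in\mathbb Z$, such that

$$\tfrac54\Delta\le D_t(v)<\tfrac52\Delta .\tag{11}$$

Call the finitely many numbers obtained in this way *scales*.

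For a scale $\Delta$, let $\ell^\Delta_e=0$ if $\ell_e\le\Delta/(4n)$, and let $\ell_e^\Delta=\ell_e$ otherwise. Let $D_t^\Delta(v)$ be the distance from $v$ to $r$ in $G_t$ under these lengths. A simple path has at most $n$ arcs, so

$$D_t^\Delta(v)\ge D_t(v)-\Delta/4.\tag{12}$$

With the functions of Lemma 4, define

$$a_t^\Delta(v)=H\min\{1,D_t^\Delta(v)/\Delta\},\qquad \chi_t^\Delta(v)=\frac\Delta H\,u_t\big(a^\Delta(v)\big),\qquad \psi_t=\frac1{2\log_2(8n)}\sum_\Delta\chi_t^\Delta .$$

The $\psi_t$ are bounded and nonnegative. They vanish at the root by Lemma 4(a).

*Condition* (i). Fix an arc $e$ and a period $t\le\tau_e$. The arc belongs to $G_s$ for every $s\le t$, so $|\nabla_ea_s^\Delta|\le H\ell_e^\Delta/\Delta$ for these $s$. By Lemma 4(a) and $0\le u_t\le\tfrac12$,

$$|\nabla_e\chi_t^\Delta|\le\min\{\ell_e^\Delta,\ \Delta/(2H)\}.$$

By Lemma 4(b), for each scale the left-hand side is nonzero for at most two values of $t$, one for each endpoint of $e$.

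We now sum the right-hand side over the scales:

- Scales with $\Delta\ge4n\ell_e$ contribute nothing.
- Scales with $\Delta\le2H\ell_e$ contribute a geometric series with sum at most $2\ell_e$.
- The remaining scales lie between $4\ell_e$ and $4n\ell_e$. There are at most $\log_2n+1$ of them, and each contributes at most $\ell_e$.

Therefore

$$\sum_\Delta\sum_{t\le\tau_e}|\nabla_e\chi_t^\Delta|\le2(\log_2n+3)\,\ell_e=2\log_2(8n)\,\ell_e,$$

which gives (i).

*Condition* (ii). There is nothing to prove if $D_t(v)=0$. Let $0<D_t(v)<\infty$, and take $\Delta$ from (11). By (12), $D_t^\Delta(v)\ge\Delta$, so $a_t^\Delta(v)=H$. Lemma 4(c) and (11) give

$$\mathbb E\max_{s\le t}\chi_s^\Delta(v)\ge\frac{\Delta}{8H}\ge\frac{D_t(v)}{20H}.$$

The other scales add nonnegative terms. Hence $\mathbb E\max_{s\le t}\psi_s(v)\ge D_t(v)/(40H\log_2(8n))$, which is (ii). □

## References

Bartal, Y. 1996. Probabilistic approximation of metric spaces and its algorithmic applications. *Proc. 37th IEEE Sympos. Foundations Comput. Sci.* 184–193.

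Ben-Tal, A., A. Nemirovski. 2002. On tractable approximations of uncertain linear matrix inequalities affected by interval uncertainty. *SIAM J. Optim.* **12** 811–833.

Ben-Tal, A., B. Golany, S. Shtern. 2009. Robust multi-echelon multi-period inventory control. *Eur. J. Oper. Res.* **199** 922–935.

Ben-Tal, A., B. Golany, A. Nemirovski, J.-P. Vial. 2005. Retailer-supplier flexible commitments contracts: A robust optimization approach. *Manufacturing Service Oper. Management* **7** 248–271.

Ben-Tal, A., A. Goryashko, E. Guslitzer, A. Nemirovski. 2004. Adjustable robust solutions of uncertain linear programs. *Math. Programming* **99** 351–376.

Bertsimas, D., V. Goyal. 2012. On the power and limitations of affine policies in two-stage adaptive optimization. *Math. Programming* **134** 491–531.

Bertsimas, D., D. A. Iancu, P. A. Parrilo. 2010. Optimality of affine policies in multistage robust optimization. *Math. Oper. Res.* **35** 363–394.

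Chechik, S., T. Zhang. 2020. Dynamic low-stretch spanning trees in subpolynomial time. *Proc. ACM-SIAM Sympos. Discrete Algorithms* 463–475.

El Housni, O., V. Goyal. 2021. On the optimality of affine policies for budgeted uncertainty sets. *Math. Oper. Res.* **46** 674–711.

Gorissen, B. L., D. den Hertog. 2013. Robust counterparts of inequalities containing sums of maxima of linear functions. *Eur. J. Oper. Res.* **227** 30–43.

Iancu, D. A., M. Sharma, M. Sviridenko. 2013. Supermodularity and affine policies in dynamic robust optimization. *Oper. Res.* **61** 941–956.

Kwapień, S., A. Pełczyński. 1970. The main triangle projection in matrix spaces and its applications. *Studia Math.* **34** 43–68.

Lu, H., B. Sturt. 2022. On the sparsity of optimal linear decision rules for a class of robust optimization problems with box uncertainty sets. arXiv:2203.10661.

Ordóñez, F., J. Zhao. 2007. Robust capacity expansion of network flows. *Networks* **50** 136–145.

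Poss, M., C. Raack. 2013. Affine recourse for the robust network design problem: Between static and dynamic routing. *Networks* **61** 180–198.

Räcke, H. 2008. Optimal hierarchical decompositions for congestion minimization in networks. *Proc. 40th ACM Sympos. Theory Comput.* 255–264.

Rao, S. 1999. Small distortion and volume preserving embeddings for planar and Euclidean metrics. *Proc. 15th Sympos. Comput. Geometry* 300–306.

Robinson, L. W. 1990. Optimal and approximate policies in multiperiod, multilocation inventory models with transshipments. *Oper. Res.* **38** 278–295.

Simchi-Levi, D., N. Trichakis, P. Y. Zhang. 2019. Designing response supply chain against bioattacks. *Oper. Res.* **67** 1246–1268.

Szarek, S. J. 1976. On the best constants in the Khinchin inequality. *Studia Math.* **58** 197–208.

Thomä, S., G. Walther, M. Schiffer. 2022. Designing tractable piecewise affine policies for multi-stage adjustable robust optimization. arXiv:2207.00403.
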